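# Horizon-Free Learning of Inventory Policies with Fixed Ordering Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Ma and Xin showed that non-stationary base-stock policies for a $T$-period inventory problem can be learned from $N$ demand trajectories with error $O(\sqrt{1/N})$, independently of $T$, provided that orders carry no fixed cost. We remove this proviso. Under arbitrarily correlated demands, a fixed cost destroys uniform convergence for base-stock policies, but a minimum order quantity chosen from the data restores the $O(\sqrt{1/N})$ guarantee. Under independent demands, unmodified empirical dynamic programming has regret $O(\sqrt{1/N})$ against the optimal policy, which now has $2T$ parameters. Neither bound contains a logarithmic factor. Finally, we close the gap in their bounds for stationary $(s,S)$ policies. The generalization error is $\Theta(\sqrt{\log T/N})$, and no learning algorithm can avoid the logarithm.

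## 1. Introduction

A firm that learns a replenishment policy from past selling seasons needs to know whether longer seasons require more of them. Early guarantees grew polynomially with the season length (Levi et al. 2007). Xie, Ma and Xin (2026), henceforth XMX, proved that there is no such growth for non-stationary base-stock policies.

Their theorem assumes that the fixed ordering cost $K$ is zero, and their Remark 3 raises the case $K>0$. This case is different in two ways. The loss becomes discontinuous in the base-stock levels, because an arbitrarily small order costs $K$. Moreover, the value functions are no longer convex, and under independent demands the optimal policy is a time-varying $(s^t,S^t)$ policy (Scarf 1960). Even the stationary members of that class have a generalization error that grows with $T$.

We show that horizon-free learning survives both difficulties. The setting is that of XMX:

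- a demand sequence $\mathbf d$, with entries in $[0,U]$, follows an unknown distribution $\mathcal D$;
- orders arrive after a lead time $L$, and we write $H\triangleq(L+1)U$;
- a policy $\pi$ has time-averaged loss $\ell(\pi,\mathbf d)$, with holding cost $h$, backlogging cost $b$ and fixed cost $K$;
- its risk $R(\pi)$ is the mean of this loss under $\mathcal D$, and $\hat R(\pi)$ is the average over $N$ IID training sequences.

### 1.1. Theoretical Results—Horizon-free Error with Fixed Costs

1. **$(S^t)$ policies, arbitrary demands.** We attach a data-driven minimum order quantity to each base-stock policy. Uniformly over the class, the resulting risk exceeds the in-sample risk of the original policy by at most $O((H+K)/\sqrt N)$ in expectation (Theorem 1). The case $K=0$ is the horizon-free theorem of XMX.
2. **All policies, independent demands.** Empirical dynamic programming has expected regret $O((H+K/h+K/b)/\sqrt N)$ against the optimal policy (Theorem 2). Demands may be non-stationary, continuous or discrete, and arbitrarily rare.
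3. **$(s,S)$ policies, arbitrary demands.** The worst-case expected generalization error is $\Omega(\sqrt{\log T/N})$, matching the upper bound of XMX. For $\log T\le N\le T$, the same lower bound holds for the estimation error of every algorithm, whatever policy it outputs (Theorem 3).

### 1.2. Practical Insights

With a fixed cost, base-stock levels overfit through tiny orders that are absent in sample and frequent out of sample. A minimum order quantity removes these orders, so this familiar device also acts as a regularizer.

The same repair is impossible for $(s,S)$ policies, whose order cycle can carry information about demands from the distant past. That information has no predictive value when demands are independent, which is why results 2 and 3 are compatible.

## 2. Literature Review

### 2.1. Comparison with Existing Theoretical Results

For $K=0$, the horizon-free rate is Corollary 4 of XMX, and their Section 4.5 transfers it to empirical dynamic programming. Qin et al. (2026) prove a matching lower bound for all algorithms, so the order $N^{-1/2}$ in Theorems 1 and 2 cannot be improved. Han et al. (2026) recover the rate up to logarithms by analyzing the dynamic program directly, and extend it to censored demand. Neither of these two later papers allows a fixed cost.

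For $K>0$, Ban (2020) and Zhang et al. (2025) study data-driven $(s^t,S^t)$ policies as $N\to\infty$ with $T$ fixed. Fan et al. (2025) give sample complexities for infinite-horizon models with IID demand. Hao et al. (2026) evaluate stationary $(s,S)$ policies along one ergodic Markov trajectory. For non-stationary demands on a finite grid, general reinforcement learning bounds give $\tilde O(\sqrt{T/N})$ (Li et al. 2024). We know of no earlier horizon-free guarantee for non-stationary policies with $K>0$.

**Table 1. Dependence on $T$ and $N$**

| Benchmark | Demands | Earlier work | This paper |
|---|---|---|---|
| Best $(S^t)$ policy | Arbitrary | $O(\sqrt{1/N})$ if $K=0$ | $O(\sqrt{1/N})$ for every $K$ |
| Optimal policy | Independent | $O(\sqrt{1/N})$ if $K=0$; $\tilde O(\sqrt{T/N})$ on a finite grid | $O(\sqrt{1/N})$ for every $K$ |
| Best $(s,S)$ policy | Arbitrary | $O(\sqrt{\log T/N})$; generalization error $\Omega(\sqrt{\log T/(N\log\log T)})$ | $\Omega(\sqrt{\log T/N})$, also for all algorithms when $N\le T$ |

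### 2.2. Further Related Work

**Learning theory:** Replacing an indicator by a ramp of data-dependent width comes from margin theory (Koltchinskii and Panchenko 2002). Lemma 2 is a version of the offset Rademacher bound of Liang et al. (2015). The testing step in Theorem 3 is Assouad's method (see Tsybakov 2009).

**Inventory theory:** Theorem 2 follows individual units of stock, in the spirit of Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). It also uses the fact that an approximately convex function is close to a convex one (Hyers and Ulam 1952).

## 3. Model and Preliminaries

Let $h,b\in[0,1]$, $K\ge0$ and $\mathbf d\in[0,U]^{T+L}$. Write $d[u,v]\triangleq\sum_{t=u}^v d^t$, with empty sums equal to zero. The inventory position starts at $I^1=x^1\le0$. In period $t\in[T]$, a policy observes the earlier demands and raises the position to some $Y^t\ge I^t$. Then $I^{t+1}=Y^t-d^t$. With $c(x)\triangleq h[x]^++b[-x]^+$, the loss is

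$$
\ell(\pi,\mathbf d)\triangleq\frac1T\sum_{t=1}^T\Big(c\big(Y^t-d[t,t+L]\big)+K\,\mathbb I\{Y^t>I^t\}\Big).
$$

This is the loss of XMX, indexed by the period of ordering. Throughout, $C$ and $c_0$ are positive absolute constants that may change between occurrences. We make the customary measurability assumptions on suprema and minimizers.

### 3.1. Policy Classes and Estimation Error

An $(s^t,S^t)$ policy orders up to $S^t$ when $I^t\le s^t$, and otherwise orders nothing. The class $\Pi_{(s,S)}$ consists of the stationary policies with $H(1-1/b)\le s\le S\le H/h$ and $S\ge0$.

The class $\Pi_{(S^t)}$ consists of the base-stock policies $\pi_{\mathbf S}$, for $\mathbf S\in[0,H]^T$, which have $s^t=S^t$. Their positions and order quantities are

$$
Y_{\mathbf S}^t=\max\{I^t_{\mathbf S},S^t\}\in[0,H],\qquad q_{\mathbf S}^t=Y_{\mathbf S}^t-I_{\mathbf S}^t .
$$

We write $\pi_{\mathbf S,\Delta}$ for the policy with $s^t=S^t-\Delta$. It has minimum order quantity $\Delta$.

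The generalization error of a class $\Pi$ is $\mathrm{GE}(\Pi)\triangleq\sup_{\pi\in\Pi}\{R(\pi)-\hat R(\pi)\}$. The estimation error of a learned policy $\hat\pi$ against $\Pi$ is $R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi)$. We do not require $\hat\pi\in\Pi$.

### 3.2. Rademacher Complexity, Covering Numbers, and Fat-Shattering Dimension

Write $Pf$ and $P_Nf$ for the true and empirical means of $f$. The Rademacher complexity of a class $\mathcal F$ on points $z_1,\dots,z_n$ is $\mathbb E\sup_f\frac1n\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs. By symmetrization, $\mathbb E\sup_f(P-P_N)f$ is at most twice the expected Rademacher complexity on the sample.

Let $\mathcal N(\epsilon,\mathcal F)$ be the size of a smallest $\epsilon$-net of $\mathcal F$ in $L_2(Q)$, maximized over finitely supported distributions $Q$. Points $z_1,\dots,z_m$ are *$\gamma$-shattered* if there are thresholds $\tau_i$ such that, for every subset of indices, some $f\in\mathcal F$ has $f(z_i)>\tau_i+\gamma$ on the subset and $f(z_i)\le\tau_i-\gamma$ off it. The largest such $m$ is $\mathrm{fat}_\gamma(\mathcal F)$.

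**Proposition 1 (Mendelson and Vershynin 2003, Theorem 1).** *If the functions in $\mathcal F$ take values in $[-1,1]$, then $\log\mathcal N(\epsilon,\mathcal F)\le C\,\mathrm{fat}_{c_0\epsilon}(\mathcal F)\log(2/\epsilon)$ for $\epsilon\in(0,1)$.*

**Proposition 2 (Dudley's bound; van der Vaart and Wellner 1996, Corollary 2.2.8).** *Let $\|\cdot\|$ be the empirical $L_2$ norm on $z_1,\dots,z_n$. For every $\alpha>0$,*

$$
\mathbb E\sup_{f,g\in\mathcal F:\ \|f-g\|\le\alpha}\frac1n\sum_{i=1}^n\sigma_i(f-g)(z_i)\le\frac C{\sqrt n}\int_0^\alpha\sqrt{\log\mathcal N(\epsilon,\mathcal F)}\,d\epsilon .
$$

*When $\alpha$ is at least the diameter of $\mathcal F$, the right side bounds the Rademacher complexity.*

**Proposition 3 (XMX, Theorem 4).** *For $t\in[T]$ and $\gamma\in(0,1]$, the class $\{Y^t_{\mathbf S}/H:\mathbf S\in[0,H]^T\}$ has $\mathrm{fat}_\gamma\le2/\gamma+1$.*

XMX state this for the inventory level $Y^t_{\mathbf S}-d[t,t+L-1]$. The shift does not depend on $\mathbf S$, so it can be absorbed into the thresholds. Propositions 1 and 3 imply

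$$
\log\mathcal N\big(\epsilon,\{Y^t_{\mathbf S}\}_{\mathbf S}\big)\le C(H/\epsilon)^{6/5}\qquad\text{for all }\epsilon>0. \tag{1}
$$

## 4. Theoretical Results

Section 4.1 treats $(S^t)$ policies under arbitrary demands, Section 4.2 treats independent demands, and Section 4.3 gives the lower bounds for $(s,S)$ policies.

### 4.1. The Class of Non-Stationary Base-Stock Policies

The bound of XMX cannot hold verbatim when $K>0$.

**Proposition 4 (Proved in Section EC.1).** *Let $U=1$, $L=0$, $K>0$ and $T\ge4N+4$. For some $\mathcal D$, we have $\mathrm{GE}(\Pi_{(S^t)})\ge K/5$ with probability one.*

We therefore modify each policy before deploying it. For $K>0$, let $\Delta_j\triangleq K2^{-j}$, and let $J$ be the least nonnegative integer with $\Delta_J\le(H+K)/\sqrt N$. Define the smoothed order frequency

$$
\Phi_j(\mathbf S)\triangleq\frac1T\sum_{t=1}^T\min\{1,\,q^t_{\mathbf S}/\Delta_j\},
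$$

which is a function of $\mathbf d$. Then set

$$
\hat\jmath(\mathbf S)\in\operatorname*{arg\,min}_{0\le j\le J}\big\{\Delta_j+K\,P_N\Phi_j(\mathbf S)\big\},\qquad\hat\Delta(\mathbf S)\triangleq\Delta_{\hat\jmath(\mathbf S)} . \tag{2}
$$

This requires one simulation of $\pi_{\mathbf S}$ on each training sequence and a comparison of $O(1+\log N)$ numbers. For $K=0$, set $\hat\Delta(\mathbf S)\triangleq0$.

**Theorem 1 (Proved in Section EC.2.1).** *There is an absolute constant $C$ such that for all $h,b\in[0,1]$, $K\ge0$, $L\ge0$, $U>0$, $T,N\ge1$, and every distribution $\mathcal D$ on $[0,U]^{T+L}$,*

$$
\mathbb E\sup_{\mathbf S\in[0,H]^T}\Big\{R\big(\pi_{\mathbf S,\hat\Delta(\mathbf S)}\big)-\hat R(\pi_{\mathbf S})\Big\}\le C\big((L+1)U+K\big)\sqrt{\frac1N}.
$$

Smoothing at a single width $\Delta$ costs $\Delta$ in holding and backlogging and about $(\Delta N)^{-1/2}$ in estimation, which yields only $N^{-1/3}$. The proof instead treats every order size separately, using two observations. First, rule (2) ensures that orders of size about $\Delta_j$ have empirical frequency $O(2^{-j})$ at every scale above $\hat\Delta$. If they were more frequent, batching them would have been cheaper. Second, perturbing the inventory position by $\eta$ changes all later order quantities by at most $\eta$ in total. Averages over a window of periods are therefore much less sensitive to the past than single periods are. Together, these observations make the error at scale $j$ decay geometrically.

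Let $\hat{\mathbf S}$ minimize $\hat R(\pi_{\mathbf S})$. A minimizer exists because the loss is lower semicontinuous in $\mathbf S$. Since $\mathbb E\hat R(\pi_{\hat{\mathbf S}})\le\inf_{\mathbf S}R(\pi_{\mathbf S})$, we obtain the following.

**Corollary 1.** *In the setting of Theorem 1,*

$$
\mathbb E\,R\big(\pi_{\hat{\mathbf S},\hat\Delta(\hat{\mathbf S})}\big)-\inf_{\pi\in\Pi_{(S^t)}}R(\pi)\le C\big((L+1)U+K\big)\sqrt{\frac1N}.
$$

**Remark 1.** The deployed policy has one more parameter than the policies it competes with. We do not know whether an algorithm that must output a member of $\Pi_{(S^t)}$ can attain the same rate.

### 4.2. Independent Demands and Product ERM

Suppose now that $\mathcal D=P^1\times\dots\times P^{T+L}$. Let $\hat P^t$ be the empirical distribution of the $N$ observations from period $t$. Empirical dynamic programming, also called Product ERM (Guo et al. 2021), solves the Bellman equations for $\hat P^1\times\dots\times\hat P^{T+L}$. It returns an $(s^t,S^t)$ policy $\pi^\times$. Let $\pi^{\rm opt}$ be optimal among all policies under $\mathcal D$.

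**Theorem 2 (Proved in Section EC.2.2).** *There is an absolute constant $C$ such that for all $h,b\in(0,1]$, $K\ge0$, $L\ge0$, $U>0$, $T,N\ge1$, and every product distribution $\mathcal D$ on $[0,U]^{T+L}$,*

$$
\mathbb E\,R(\pi^\times)-R(\pi^{\rm opt})\le C\Big((L+1)U+\frac Kh+\frac Kb\Big)\sqrt{\frac1N}.
$$

For $K=0$, XMX deduce this from a distribution-free bound on GE. Proposition 4 rules out that route when $K>0$.

Our proof splits each empirical value function into its convex envelope and a remainder. By $K$-convexity, the remainder lies in $[0,K]$, and its variation on an interval grows only like the square root of the length. It can thus be controlled one period at a time. For the convex part, we attribute the error to individual units of stock. A unit that has been ordered stays ordered, so the learned policy can exploit sampling noise on that unit only by choosing one ordering time. Doob's maximal inequality shows that this choice costs a constant factor.

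### 4.3. The Class of $(s,S)$ Policies: Lower Bound

**Theorem 3 (Proved in Section EC.2.3).** *Let $U=1$, $L=0$, $h=1/6$, $b=1$ and $K=1/2$. There are absolute constants $c_0>0$ and $T_0$ such that the following hold for $T\ge T_0$ and $N\ge\log T$.*

*(a) For some $\mathcal D$, we have $\mathbb E\,\mathrm{GE}(\Pi_{(s,S)})\ge c_0\sqrt{\log T/N}$.*

*(b) Suppose also that $N\le T$. For every algorithm that maps the data to an arbitrary, possibly randomized, policy $\hat\pi$, some $\mathcal D$ satisfies*

$$
\mathbb E\,R(\hat\pi)-\inf_{\pi\in\Pi_{(s,S)}}R(\pi)\ge c_0\sqrt{\frac{\log T}N}.
$$

Both parts match Corollary 2 of XMX. Their lower bound encodes labels in the prime factors of $S-s$, which loses a factor $\log\log T$. We use a three-period demand pattern that compares $S-s$ with a chosen threshold and records the answer in the phase of the order cycle. A string of $2^m$ such patterns can read any one of $m$ bits stored in $S-s$.

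# Electronic Companion

## EC.1. An Instructive Construction: Proof of Proposition 4

We adapt the instance in Section EC.2.3 of XMX. Their instance separates losses by order $K/T$. Lengthening its final phase raises the separation to order $K$.

Let $m=2N$ and $0<\eta\le\min\{1,K/20\}/m$. Sequence $i\in[m]$ has demand $i\eta$ in period $i$, demand $(m-i)\eta$ in period $m+1$, and no other demand. Let $\mathcal D$ be uniform on these sequences, and let $Z\subseteq[m]$ index those that appear in the sample. Choose the levels as follows:

- $S^1=1$;
- for $i\in[m]$, $S^{i+1}=1-(i-1)\eta$ if $i\in Z$, and $S^{i+1}=0$ otherwise;
- $S^{m+2}<\dots<S^T$ lie in $(1-m\eta,\,1-m\eta+\eta)$.

During periods $2,\dots,m+1$, sequence $i$ triggers one order, of size $\eta$, if $i\in Z$, and none otherwise. Hence $I^{m+2}=1-m\eta+\eta\,\mathbb I\{i\in Z\}$. Observed sequences never order again, while the others order in every remaining period. Their total order counts are $2$ and $T-m$, respectively.

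Unobserved sequences have total probability at least $1/2$, and every end-of-period inventory lies in $[1-m\eta,1]$. Thus

$$
R(\pi_{\mathbf S})-\hat R(\pi_{\mathbf S})\ge\frac{K(T-m-2)}{2T}-m\eta\ge\frac K4-\frac K{20}=\frac K5.\qquad\square
$$

## EC.2. Missing Proofs

### EC.2.1. Proof of Theorem 1

The case $K=0$ is Corollary 4 of XMX, so assume $K>0$. Let $\ell_0(\mathbf S)$ be the holding and backlogging part of $\ell(\pi_{\mathbf S},\cdot)$.

**Lemma 1.** *On every demand sequence, $\ell(\pi_{\mathbf S,\Delta_j},\cdot)\le\ell_0(\mathbf S)+\Delta_j+K\Phi_j(\mathbf S)$.*

*Proof.* Write $\Delta=\Delta_j$, and mark the positions of $\pi_{\mathbf S,\Delta}$ with tildes. Put $e^t=Y^t_{\mathbf S}-\tilde Y^t$ and $e^0=0$, so that $I^t_{\mathbf S}-\tilde I^t=e^{t-1}$.

Suppose $0\le e^{t-1}<\Delta$. If $q^t_{\mathbf S}>0$, then $S^t-\tilde I^t=e^{t-1}+q^t_{\mathbf S}$. If $q^t_{\mathbf S}=0$, then $S^t-\tilde I^t\le e^{t-1}<\Delta$. So $\pi_{\mathbf S,\Delta}$ orders exactly when $e^{t-1}+q^t_{\mathbf S}\ge\Delta$, and then $e^t=0$. Otherwise $e^t=e^{t-1}+q^t_{\mathbf S}<\Delta$.

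By induction, $0\le e^t<\Delta$ for all $t$. Since $c$ is 1-Lipschitz, holding and backlogging costs rise by at most $\Delta$ per period.

Each order of $\pi_{\mathbf S,\Delta}$ ends a run of periods in which the quantities $q^t_{\mathbf S}$ sum to at least $\Delta$. These runs are disjoint, and each contributes at least one to $\sum_t\min\{1,q^t_{\mathbf S}/\Delta\}$. $\square$

**Lemma 2.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\alpha>0$ and $M\ge1$. Suppose that $\log\mathcal N(\epsilon,\mathcal F)\le M(\alpha/\epsilon)^{6/5}$ for $0<\epsilon\le\alpha$. Then for $\lambda\in(0,1/2]$,*

$$
\mathbb E\sup_{f\in\mathcal F}\big[(P-P_N)f-4\lambda P_Nf\big]^+\le C\Big(\lambda\alpha^2+\frac M{\lambda N}\Big).
$$

*Proof.* Adjoin the zero function to $\mathcal F$, which at most doubles $M$. Let

$$
X=\sup_f\{(1-\lambda)Pf-(1+\lambda)P_Nf\}\ge0 .
$$

Then $(1-\lambda)(P-P_N)f\le2\lambda P_Nf+X$ for all $f$, so the supremum in the lemma is at most $2X$.

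Introduce an independent copy $(\mathbf d_i')$ of the sample, and exchange $\mathbf d_i$ with $\mathbf d_i'$ according to the sign $\sigma_i$. This gives

$$
\mathbb EX\le\mathbb E\sup_f\frac1N\sum_i\Big(\sigma_i\big(f(\mathbf d_i')-f(\mathbf d_i)\big)-\lambda\big(f(\mathbf d_i')+f(\mathbf d_i)\big)\Big)\le2\,\mathbb E\sup_f\big\{\langle\sigma,f\rangle-\lambda\|f\|^2\big\}.
$$

The inner product and norm are empirical, and the last step uses $f\ge f^2$.

Fix the sample and a smallest $\alpha$-net. If $g$ is a net point within $\alpha$ of $f$, then $\|f\|^2\ge\|g\|^2/2-\alpha^2$. Hence

$$
\langle\sigma,f\rangle-\lambda\|f\|^2\le\lambda\alpha^2+\Big(\langle\sigma,g\rangle-\frac\lambda2\|g\|^2\Big)+\langle\sigma,f-g\rangle .
$$

For each $g$, we have $\mathbb E\exp\{\lambda N(\langle\sigma,g\rangle-\lambda\|g\|^2/2)\}\le1$. The maximum of the middle term over the net therefore has mean at most $2M/(\lambda N)$. By Proposition 2, the supremum of the last term has mean at most $C\alpha\sqrt{M/N}\le C(\lambda\alpha^2+M/(\lambda N))$. $\square$

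We now prove the theorem.

**Step 1: decomposition into scales.** Put $\Psi_j=\Phi_{j+1}-\Phi_j\ge0$, and write $\hat\jmath=\hat\jmath(\mathbf S)$. Comparing $\hat\jmath$ with $J$ in (2) gives

$$
P_N\ell_0(\mathbf S)+\Delta_{\hat\jmath}+KP_N\Phi_{\hat\jmath}(\mathbf S)\le\hat R(\pi_{\mathbf S})+\Delta_J ,
$$

because $\min\{1,q/\Delta_J\}\le\mathbb I\{q>0\}$. Together with Lemma 1, this yields

$$
R(\pi_{\mathbf S,\hat\Delta(\mathbf S)})-\hat R(\pi_{\mathbf S})\le\Delta_J+(P-P_N)\big(\ell_0+K\Phi_0\big)(\mathbf S)+K\sum_{j<\hat\jmath}(P-P_N)\Psi_j(\mathbf S). \tag{3}
$$

Comparing $\hat\jmath$ with any $j<\hat\jmath$ in (2) gives

$$
P_N\Psi_j(\mathbf S)\le P_N(\Phi_{\hat\jmath}-\Phi_j)(\mathbf S)\le\Delta_j/K=2^{-j}. \tag{4}
$$

**Step 2: the coarsest scale.** The function $\ell_0+K\Phi_0$ is the average over $t$ of

$$
c\big(Y^t_{\mathbf S}-d[t,t+L]\big)+\min\{K,q^t_{\mathbf S}\}.
$$

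Here $q^t_{\mathbf S}=Y^t_{\mathbf S}-Y^{t-1}_{\mathbf S}+d^{t-1}$ for $t\ge2$, and $q^1_{\mathbf S}=Y^1_{\mathbf S}-x^1$. Each summand is thus 2-Lipschitz in $Y^t_{\mathbf S}$ and 1-Lipschitz in $Y^{t-1}_{\mathbf S}$. By (1), it ranges over a class with $\log\mathcal N(\epsilon)\le C(H/\epsilon)^{6/5}$ and diameter at most $3H$. Applying symmetrization and Proposition 2 for each $t$ gives

$$
\mathbb E\sup_{\mathbf S}(P-P_N)(\ell_0+K\Phi_0)(\mathbf S)\le CH/\sqrt N. \tag{5}
$$

**Step 3: the entropy of a window.** Fix $j<J$, and set

$$
\rho=2^{-j},\qquad A=(H+K)/K,\qquad w=\lceil\rho^{-5/6}\rceil,\qquad\alpha=\rho^{1/2}.
$$

The function $\psi(q)=\min\{1,2q/\Delta_j\}-\min\{1,q/\Delta_j\}$ is $(1/\Delta_j)$-Lipschitz on $[0,\infty)$ and takes values in $[0,1]$.

Partition $[T]$ into consecutive windows, the first of length at most $w$ and all others of length exactly $w$. For a window $B$ starting in period $t_0+1$, let

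$$
f_{B,\mathbf S}=\frac1{|B|}\sum_{t\in B}\psi(q^t_{\mathbf S}).
$$

Then $\Psi_j(\mathbf S)=\sum_B(|B|/T)f_{B,\mathbf S}$. We claim that, on every demand sequence,

$$
|f_{B,\mathbf S}-f_{B,\bar{\mathbf S}}|\le\frac{|Y^{t_0}_{\mathbf S}-Y^{t_0}_{\bar{\mathbf S}}|}{w\Delta_j}+\frac2{\Delta_j}\max_{t\in B}|S^t-\bar S^t|, \tag{6}
$$

where the first term is absent for the first window.

To see this, first change the position at $t_0$ while keeping the levels in $B$. The gap between the higher and the lower path is nonnegative and nonincreasing. Its decrease in period $t$ equals the absolute difference of the two order quantities, so these differences sum to at most the initial gap. Next, change the levels in $B$ by at most $\eta$ while keeping the position at $t_0$. Each position moves by at most $\eta$, so each order moves by at most $2\eta$. This proves (6).

Now cover $\{Y^{t_0}_{\mathbf S}\}$ using (1), and cover the levels in $B$ by a grid. Since $H/\Delta_j\le A/\rho$, inequality (6) gives

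$$
\log\mathcal N\big(\epsilon,\{f_{B,\mathbf S}\}_{\mathbf S}\big)\le C\Big(\frac A{\epsilon w\rho}\Big)^{6/5}+w\log\Big(1+\frac{CA}{\epsilon\rho}\Big).
$$

For $\epsilon\le\alpha$, put $x=A\alpha/\epsilon\ge1$, so that $A/(\epsilon\rho)=x\rho^{-3/2}$. The first term is at most $Cx^{6/5}\rho^{-4/5}$. The second is at most $C\rho^{-5/6}(x\rho^{-3/2})^{1/36}\le Cx\rho^{-7/8}$. Lemma 2 therefore applies with $M=CA^2\rho^{-7/8}$.

**Step 4: summing the scales.** Since $j<J$, we have $\rho>A/\sqrt N$. Hence

$$
\lambda\triangleq\frac{A\rho^{-15/16}}{2\sqrt N}\le\frac12 .
$$

Both $\lambda\rho=\lambda\alpha^2$ and $M/(\lambda N)$ are at most $CA\rho^{1/16}/\sqrt N$. Apply Lemma 2 to each window and average with weights $|B|/T$. We obtain a random variable $X_j\ge0$, not depending on $\mathbf S$, such that

$$
(P-P_N)\Psi_j(\mathbf S)\le4\lambda P_N\Psi_j(\mathbf S)+X_j\ \text{ for all }\mathbf S,\qquad\mathbb EX_j\le\frac{CA\,2^{-j/16}}{\sqrt N}.
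$$

By (4), the right side of the first inequality is at most $4\lambda\rho+X_j$ whenever $j<\hat\jmath(\mathbf S)$. So the supremum over $\mathbf S$ of the last term in (3) has mean at most

$$
\frac{CKA}{\sqrt N}\sum_{j\ge0}2^{-j/16}\le\frac{C(H+K)}{\sqrt N}.
$$

Combining this with (5) and $\Delta_J\le(H+K)/\sqrt N$ proves the theorem. $\square$

### EC.2.2. Proof of Theorem 2

Set $y_-=-K/b$, $y_+=H+K/h$ and $W=y_+-y_-$. Note that $U,H,K\le W$. We must bound the expected regret by $CW/\sqrt N$.

For any product distribution, define $V_{T+1}=0$, $g_t(y)=\mathbb E\,c(y-d[t,t+L])$, and

$$
G_t(y)=g_t(y)+\mathbb E\,V_{t+1}(y-d^t),\qquad V_t(x)=\min_{y\ge x}\big\{K\,\mathbb I\{y>x\}+G_t(y)\big\}.
$$

We use the following form of Scarf's (1960) theorem. Each $V_t$ is continuous and *$K$-convex*, meaning that

$$
V_t(\theta x+(1-\theta)z)\le\theta V_t(x)+(1-\theta)\big(V_t(z)+K\big)\qquad\text{for }x\le z,\ \theta\in[0,1].
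$$

Let $S^t$ minimize $G_t$, and let $s^t$ be the least $x$ with $G_t(x)\le K+G_t(S^t)$. Then the $(s^t,S^t)$ policy is optimal, and $V_t(x)=G_t(\max\{x,s^t\})$.

**Lemma 3.** *For every product distribution on $[0,U]^{T+L}$, we have $y_-\le s^t\le S^t\le y_+$. Moreover, $V_t$ is $\Lambda_t$-Lipschitz on $(-\infty,y_+]$, where $\Lambda_t\triangleq\sum_{u=t}^T\mathbb P(d[t,u-1]\le W)$.*

*Proof.* The function $g_t$ has slope $h$ on $[H,\infty)$ and slope $-b$ on $(-\infty,0]$. The recursion gives $V_{t+1}(x)\le K+V_{t+1}(x')$ for $x\le x'$. For $y>y_+$, it follows that $G_t(y)-G_t(H)\ge h(y-H)-K>0$. Thus $S^t\le y_+$.

Suppose inductively that $V_{t+1}$ is nonincreasing on $(-\infty,0]$. Then $G_t(x)\ge G_t(x')+b(x'-x)$ for $x\le x'\le0$. So $V_t=G_t(\max\{\cdot,s^t\})$ is nonincreasing there as well. Also $G_t(x)>K+G_t(0)$ for $x<y_-$, which gives $s^t\ge y_-$.

Finally, we show by backward induction that for $x\le x'$,

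$$
|V_t(x')-V_t(x)|\le(x'-x)\sum_{u=t}^T\mathbb P\big(x'-d[t,u-1]\ge y_-\big).
$$

If $x'\le s^t$, the left side vanishes. Otherwise it equals $|G_t(x')-G_t(\max\{x,s^t\})|$, and the term $u=t$ equals one. That term accounts for the 1-Lipschitz function $g_t$, and the induction hypothesis accounts for $\mathbb EV_{t+1}(\cdot-d^t)$. For $x'\le y_+$, the sum is at most $\Lambda_t$. $\square$

**Lemma 4.** *Let $V$ be $K$-convex and $\Lambda$-Lipschitz on a compact interval. Let $\Gamma$ be its greatest convex minorant, and let $r=V-\Gamma$. Then $\Gamma$ is $\Lambda$-Lipschitz and $0\le r\le K$. The total variation of $r$ on any subinterval of length $a$ is at most $K+12\sqrt{K\Lambda a}$.*

*Proof.* The value $\Gamma(y)$ is the infimum at $y$ of the chords of $V$, so $K$-convexity gives $0\le r\le K$. The line of slope $-\Lambda$ through the left end of the graph of $V$ is a minorant, as is the line of slope $\Lambda$ through the right end. Hence all slopes of $\Gamma$ lie in $[-\Lambda,\Lambda]$.

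Fix $\eta>0$. For almost every $y$ such that $y+\eta$ is also in the domain, $K$-convexity gives

$$
V'(y)\le\frac{V(y+\eta)-V(y)+K}\eta\le\frac{\Gamma(y+\eta)-\Gamma(y)+2K}\eta\le\Gamma'(y+\eta)+\frac{2K}\eta .
$$

Thus $[r'(y)]^+\le\Gamma'(y+\eta)-\Gamma'(y)+2K/\eta$. The nonnegative difference $\Gamma'(y+\eta)-\Gamma'(y)$ integrates to at most $2\Lambda\eta$ over all such $y$. The remaining $y$ have measure at most $\eta$ and satisfy $r'(y)\le2\Lambda$. On a subinterval of length $a$, we therefore have

$$
\int[r']^+\le\inf_{\eta>0}\{4\Lambda\eta+2Ka/\eta\}\le6\sqrt{K\Lambda a}.
$$

The total variation equals $2\int[r']^+-\int r'$, and $|\int r'|\le K$. $\square$

**Lemma 5.** *Let $r$ be as in Lemma 4, on the interval $[y_--U,y_+]$. Let $Q$ be a distribution on $[0,U]$ with mean $\mu$, and let $Q_N$ be the empirical distribution of $N$ IID draws from it. Then*

$$
\mathbb E\sup_{y\in[y_-,y_+]}(Q-Q_N)\,r(y-\cdot)\le C(K+\Lambda\mu)/\sqrt N .
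$$

*Proof.* The left side vanishes if $K=0$ or $\mu=0$, so assume both are positive.

Consider the $[0,1]$-valued functions on an interval with total variation at most $M$, where $M\ge1$. If they $\gamma$-shatter $m$ points, take two functions realizing the two alternating patterns. Their difference has variation at least $4\gamma(m-1)$ and at most $2M$. Hence $\mathrm{fat}_\gamma\le1+M/(2\gamma)$. By Propositions 1 and 2, the Rademacher complexity of this class on $n$ points is at most $C\sqrt{M/n}$.

Split $[0,U]$ into the shells $E_0=[0,\mu]$ and $E_k=(2^{k-1}\mu,2^k\mu]\cap[0,U]$ for $k\ge1$. By Markov's inequality, the number $N_k$ of draws in $E_k$ has mean at most $2^{1-k}N$. On $E_k$, every function $r(y-\cdot)/K$ has variation at most $M_k=1+12\sqrt{2^k\Lambda\mu/K}$. After symmetrizing, we take the supremum separately on each shell and obtain the bound

$$
\frac{CK}N\sum_{k\ge0}\mathbb E\sqrt{M_kN_k}\le\frac{CK}{\sqrt N}\sum_{k\ge0}\sqrt{2^{-k}M_k}\le\frac{CK}{\sqrt N}\Big(1+(\Lambda\mu/K)^{1/4}\Big).
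$$

The claim follows from $x^{1/4}\le1+x$. $\square$

We now prove the theorem. Hats denote quantities computed under $\hat P^1\times\dots\times\hat P^{T+L}$. This product measure is an unbiased estimate of $\mathcal D$. Apply Lemma 4 on $[y_--U,y_+]$ to write $\hat V_{t+1}=\Gamma_{t+1}+r_{t+1}$. These functions and $\hat\Lambda_{t+1}$ depend only on observations from periods after $t$, so they are independent of $\hat P^t$.

**Step 1: telescoping.** Run $\pi^\times$ on a fresh sequence $\mathbf d\sim\mathcal D$. By Lemma 3, its positions $Y^t$ lie in $[y_-,y_+]$. They satisfy

$$
\hat V_t(I^t)=K\,\mathbb I\{Y^t>I^t\}+\hat g_t(Y^t)+\hat P^t\hat V_{t+1}(Y^t-\cdot).
$$

Given the data and the past, $\hat V_{t+1}(I^{t+1})$ has mean $P^t\hat V_{t+1}(Y^t-\cdot)$. Summing over $t$ gives

$$
TR(\pi^\times)-\hat V_1(x^1)=\mathbb E_{\mathbf d}\sum_{t=1}^T\Big((g_t-\hat g_t)(Y^t)+(P^t-\hat P^t)r_{t+1}(Y^t-\cdot)+\xi_t(Y^t)\Big), \tag{7}
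$$

where $\xi_t(y)\triangleq(P^t-\hat P^t)\Gamma_{t+1}(y-\cdot)$.

The value $\hat V_1(x^1)$ is at most the total cost of $\pi^{\rm opt}$ under the empirical product measure. Hence $\mathbb E\hat V_1(x^1)\le TR(\pi^{\rm opt})$. It suffices to bound the mean of each of the three sums in (7) by $CWT/\sqrt N$.

**Step 2: blocks.** Let $\mu^t=\mathbb Ed^t$. Partition $[T]$ into consecutive blocks $B_1,B_2,\dots$, closing a block as soon as its total mean demand reaches $W$. Each block has mean demand at most $2W$, and each block but the last has mean demand at least $W$.

Let $t<u$, with $t\in B_i$ and $u\in B_{i+k}$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb P\big(d[t+1,u-1]\le W\big)\le e\prod_{t<v<u}\mathbb Ee^{-d^v/W}\le e^{1-(k-1)/2}.
$$

The empirical version of this probability is unbiased and lies in $[0,1]$, so its second moment obeys the same bound. By Minkowski's inequality, for $t\in B_i$,

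$$
\big(\mathbb E\hat\Lambda_{t+1}^2\big)^{1/2}\le\kappa_i\triangleq e^{3/4}\sum_{k\ge0}e^{-k/4}|B_{i+k}|,\qquad\text{and}\qquad\sum_i\kappa_i\le10T. \tag{8}
$$

**Step 3: one-period costs and remainders.** Let $F$ and $\hat F$ be the true and product-empirical distribution functions of $d[t,t+L]$. Since $c$ is 1-Lipschitz, $\sup_y|g_t(y)-\hat g_t(y)|\le\int_0^H|F-\hat F|$. Cyclically shifting the sample indices within each period expresses $\hat F$ as an average of empirical distribution functions, each based on $N$ IID draws (XMX, Lemma 1). Thus $\mathbb E|F(z)-\hat F(z)|\le1/(2\sqrt N)$, and the first sum in (7) has mean at most $HT/(2\sqrt N)$.

For the second sum, apply Lemma 5 conditionally on the observations after period $t$. By (8), its mean is at most

$$
\frac C{\sqrt N}\sum_t\big(K+\mu^t\,\mathbb E\hat\Lambda_{t+1}\big)\le\frac C{\sqrt N}\Big(KT+2W\sum_i\kappa_i\Big)\le\frac{CWT}{\sqrt N}.
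$$

**Step 4: the convex parts.** Let $\Gamma'_{t+1}$ denote the right derivative. Define

$$
\zeta_t(y)=(P^t-\hat P^t)\Gamma'_{t+1}(y-\cdot)\quad\text{for }y\in[y_-,y_+),
$$

and $\zeta_t(y)=0$ elsewhere. Put $\nu_t(y)=\mathbb E\zeta_t(y)^2$. Given the observations after period $t$, the variable $\zeta_t(y)$ has mean zero. For $y\in[y_-,y_+)$, its conditional variance is at most

$$
\frac1NP^t\big(\Gamma'_{t+1}(y)-\Gamma'_{t+1}(y-\cdot)\big)^2\le\frac{2\hat\Lambda_{t+1}}NP^t\big(\Gamma'_{t+1}(y)-\Gamma'_{t+1}(y-\cdot)\big),
$$

because $\Gamma'_{t+1}$ is nondecreasing and bounded in absolute value by $\hat\Lambda_{t+1}$. For each $d\in[0,U]$, the Lipschitz bound also gives $\int_{y_-}^{y_+}(\Gamma'_{t+1}(y)-\Gamma'_{t+1}(y-d))\,dy\le2\hat\Lambda_{t+1}d$. Therefore

$$
\sum_{t\in B_i}\int\nu_t\le\frac4N\sum_{t\in B_i}\mu^t\,\mathbb E\hat\Lambda_{t+1}^2\le\frac{8W\kappa_i^2}N. \tag{9}
$$

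Fix the fresh sequence $\mathbf d$, and put $D^t=d[1,t-1]$. The cumulative supply $Y^t+D^t$ is nondecreasing in $t$. For each $z$, the periods of $B_i$ with $z<Y^t+D^t$ thus form a final segment of $B_i$. Consequently,

$$
\begin{aligned}
\sum_{t\in B_i}\big(\xi_t(Y^t)-\xi_t(y_-)\big)&=\int\sum_{t\in B_i}\zeta_t(z-D^t)\,\mathbb I\{z<Y^t+D^t\}\,dz\\
&\le\int\max_{u\in B_i}\Big|\sum_{t\in B_i,\ t\ge u}\zeta_t(z-D^t)\Big|\,dz .
\end{aligned}
$$

For fixed $z$, the terms $\zeta_t(z-D^t)$ are martingale differences when the observations are revealed backward in time. By Doob's $L_2$ inequality, the mean of the right side over the data is at most

$$
2\int\Big(\sum_{t\in B_i}\nu_t(z-D^t)\Big)^{1/2}dz\le2\Big(W+\sum_{t\in B_i}d^t\Big)^{1/2}\Big(\frac{8W\kappa_i^2}N\Big)^{1/2}.
$$

Here we used Cauchy–Schwarz and (9), noting that the integrand vanishes outside an interval of length $W+\sum_{t\in B_i}d^t$. That length has mean at most $3W$, so averaging over $\mathbf d$ gives at most $10W\kappa_i/\sqrt N$.

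Finally, $\mathbb E\xi_t(y_-)=0$. Summing over blocks and using (8) bounds the mean of the third sum in (7) by $100WT/\sqrt N$. $\square$

### EC.2.3. Proof of Theorem 3

Let $n$ be the largest even integer with $n+n^2\le T$, and let $m=\lfloor\log_2(n/3)\rfloor$. For large $T$, we have $T-n^2=O(n)$ and $c_0\log T\le m\le\log T$.

**Lemma 6.** *There are demand prefixes $\mathbf p_1,\dots,\mathbf p_m\in[0,1]^n$ with the following property. For every $\mathbf a\in\{0,1\}^m$, some policy with $S=2$ and $s\in(0,1)$ has $Y^{n+1}=2-a_i$ after $\mathbf p_i$, for all $i\in[m]$.*

*Proof.* Let $\Delta=S-s\in(1,2)$. The deficit $2-Y^t$ starts at zero. A demand $d$ moves it from $e$ to $e+d$ if $e+d<\Delta$, and to zero otherwise. For $\theta\in(1,2)$, the three demands $(\theta-1,1,1)$ act as follows.

| | From deficit 0 | From deficit 1 |
|---|---|---|
| $\Delta>\theta$ | $0\to\theta-1\to\theta\to0$ | $1\to\theta\to0\to1$ |
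| $\Delta\le\theta$ | $0\to\theta-1\to0\to1$ | $1\to0\to1\to0$ |

Thus they exchange the deficits 0 and 1 if $\Delta\le\theta$, and preserve both otherwise.

List $\{0,1\}^m$ as $\mathbf a(1),\dots,\mathbf a(2^m)$, and put $\mathbf a(2^m+1)=\mathbf 0$. Fix thresholds $1<\theta_1<\dots<\theta_{2^m}<2$. The $l$-th triple of $\mathbf p_i$ is $(\theta_l-1,1,1)$ if $a_i(l)\ne a_i(l+1)$, and $(0,0,0)$ otherwise. Pad with zeros to length $n$.

Under $\Delta=\theta_k$, the final deficit is the parity of the number of $l\ge k$ with $a_i(l)\ne a_i(l+1)$. This parity is $a_i(k)$. $\square$

**Part (a).** Extend each prefix by zeros. The policy for $\mathbf a$ has loss $h(2-a_i)+O(1/n)$ on sequence $i$. For large $T$, the $m$ sequences are therefore $(h/4)$-shattered, with all thresholds equal to $3h/2$.

We conclude as in Corollary 3 of XMX. Let $\mathcal D$ be uniform on these sequences, and let $N_i$ count the occurrences of sequence $i$. Choosing $a_i$ according to the sign of $1/m-N_i/N$ gives

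$$
\mathrm{GE}(\Pi_{(s,S)})\ge\frac h4\sum_{i=1}^m\Big|\frac1m-\frac{N_i}N\Big|.
$$

For $N\ge m\ge2$, Theorem 1 of Berend and Kontorovich (2013) gives $\mathbb E|N_i-N/m|\ge\sqrt{N(1-1/m)/(2m)}$. Hence the expected GE is at least $c_0\sqrt{m/N}$.

**Part (b).** For $i\in[m]$ and $|\beta|\le1/2$, define a demand process as follows. It begins with $\mathbf p_i$, equals one in periods $n<t<\tau$, and equals zero from period $\tau$ on, where

$$
\mathbb P(\tau=t)=\frac{1+\beta(-1)^t}{n^2},\qquad n<t\le n+n^2 .
$$

Let $R_{i,\beta}$ denote risk under this process, and set $R^*(\beta)=h+K/4-h|\beta|/4$.

*Step 1: every policy has $R_{i,\beta}\ge R^*(\beta)-C/n$.* We may assume that the policy is deterministic. On the event $\{\tau\ge t\}$, its position $y_t$ and its order indicator $o_t$ in period $t$ are then deterministic. If $\tau>t$, period $t$ costs $Ko_t+c(y_t-1)$. If $\tau=t$, each of the periods $t,\dots,T$ costs at least $h[y_t]^+$.

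For $kn<t\le(k+1)n$, both $\mathbb P(\tau>t)$ and $(T-t+1)/n^2$ are at least $1-k/n$. With $h_t=h(1+\beta(-1)^t)$, it follows that

$$
TR_{i,\beta}\ge\sum_{k=1}^n\Big(1-\frac kn\Big)\sum_{t=kn+1}^{(k+1)n}\Big(Ko_t+c(y_t-1)+h_t[y_t]^+\Big). \tag{10}
$$

Put $h'=h(2-|\beta|)$ and $\varphi(x)=[x]^++2[-x]^+$. Our parameters satisfy $h'\le K\le2h'$, $h+h_t\ge h'$ and $b-h_t\ge2h'$. The last two inequalities give

$$
c(y-1)+h_t[y]^+\ge h_t+h'\varphi(y-1).
$$

Split each inner sum of (10) into runs, starting a new run at every order. Within a run, $y_t$ falls by one per period. Let $u_l=\min_z\sum_{j=0}^{l-1}\varphi(z-j)$. Then $u_1=0$, $u_2=1$ and $u_3=3$. Removing the two extreme terms shows that $u_l\ge u_{l-2}+l-1$. Since $h'\le K\le2h'$, induction gives

$$
K+h'u_l\ge l(K+h')/2\qquad\text{for all }l\ge1 .
$$

Only the first run can lack an order, so each inner sum is at least $nh+n(K+h')/2-K=2nR^*(\beta)-K$. The outer weights sum to $(n-1)/2$, which proves the claim.

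*Step 2: the policies of Lemma 6 attain this bound.* Under unit demands, their positions alternate between 2 and 1. One of the two values of $a_i$ puts position 2 in the periods with $h_t=h(1-|\beta|)$. Each pair of periods then contributes $K+4h-h|\beta|=4R^*(\beta)$ to the inner sum of (10).

For this policy, the two sides of (10) differ by $O(n)$. Indeed, per-period costs are bounded, each weight was underestimated by $O(1/n)$, and the only omitted costs are those of the prefix and of an order at time $\tau$. Hence $R_{i,\beta}\le R^*(\beta)+C/n$.

*Step 3: testing.* Let $\epsilon=\frac13\sqrt{m/N}\le\frac13$, and draw $\mathbf v$ uniformly from $\{-1,1\}^m$. Under $\mathcal D_{\mathbf v}$, the index $i$ is uniform and $\beta=\epsilon v_i$. By Lemma 6, a single policy has the favorable phase for all $i$. Step 2 then gives

$$
\inf_{\pi\in\Pi_{(s,S)}}R(\pi)\le R^*(\epsilon)+C/n .
$$

Let $\bar v_i=\mathbb E[v_i\mid\text{data}]$. Because $R_{i,\beta}$ is affine in $\beta$, the posterior mean risk of $\hat\pi$ is $\frac1m\sum_iR_{i,\epsilon\bar v_i}(\hat\pi)$. By Step 1, the expected estimation error, averaged over $\mathbf v$, is at least

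$$
\frac{h\epsilon}4\Big(1-\frac1m\sum_{i=1}^m\mathbb E|\bar v_i|\Big)-\frac Cn .
$$

The quantity $\mathbb E|\bar v_i|$ is the total variation distance between the laws of the data given $v_i=1$ and given $v_i=-1$. With the other signs fixed, the Kullback–Leibler divergence between the two laws of one trajectory is at most

$$
\frac\epsilon m\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}m .
$$

By convexity and Pinsker's inequality, $\mathbb E|\bar v_i|\le\sqrt{3N\epsilon^2/(2m)}<1/2$. Some $\mathbf v$ therefore has expected estimation error at least $h\epsilon/8-C/n$.

Since $N\le T$, we have $n\epsilon\ge c_0\sqrt m$. For large $T$, the error is thus at least $h\epsilon/16\ge c_0\sqrt{\log T/N}$. $\square$
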